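# Safe Exploration under a Mean-Square Gradient Bound: Dimension-Free Upper and Lower Bounds via Effective Resistance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an unknown function on $[0,1]^d$ from evaluations with Gaussian noise, when no evaluated decision may have a value below a safety threshold. Standard methods certify each decision before trying it, which requires a worst-case regularity constant. We show that a bound on the *mean squared gradient* is enough, given uniformly random seeds from a safe set of known minimum volume. The Lipschitz constant must be finite, but may be unknown and arbitrarily large.

Our algorithm, SafeWalk, stays safe with high probability and reaches any target whose *effective resistance* from the seeds, through the region with safety margin $\epsilon$, is at most $R$. Its cost is polynomial in $R$ and the other parameters, and does not otherwise depend on $d$. Conversely, on every bounded instance that meets the assumptions with slack, any algorithm that is safe under these assumptions needs order $\min\{R,\epsilon^{-2}\}$ evaluations to reach a target of larger resistance, apart from a subset of volume $O(1/R)$. We also show that safe convergence is possible under a bound on the $p$-th moment of the gradient for every $p>1$, and impossible in general for $p=1$.

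## 1. Introduction

Sui et al. (2015) introduced the problem of optimizing an unknown function while keeping every evaluation above a threshold. Their algorithm, SafeOpt, starts from safe seeds and uses the regularity of the function to certify further decisions. Their formulation raises two basic questions. How much must be known about the function before safe exploration is possible? Given that knowledge, which decisions can be reached, and at what cost?

Consider tuning a stimulation device with hundreds of parameters. Its response may change gently at almost all settings and collapse in a few narrow crevices. The crevices determine the Lipschitz constant, although they are the part of the space about which the least is known. A method based on certificates must guard against a crevice at every step. One would prefer to assume only that the response is gentle on average, and to pay only for the bottlenecks between the seeds and the good settings.

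**Related work.** The guarantee of Sui et al. (2015) uses a Lipschitz constant and a bound on a reproducing kernel Hilbert space (RKHS) norm. Later analyses cover information-based sampling and continuous domains (Bottero et al., 2022; Hübotter et al., 2024), and remove the dependence on the number of decisions (Prajapat et al., 2024). They depend on the information gain of the kernel, whose bounds deteriorate rapidly with $d$ for standard kernels.

Fiedler et al. (2024) identify the RKHS bound as a central obstacle in practice, and base safety on a Lipschitz constant and a noise bound instead. Tokmak et al. (2025) estimate the norm from data. In high dimensions, Kirschner et al. (2019) run SafeOpt on random lines, and note that this can fail to explore a U-shaped safe set. Usmanova et al. (2022) obtain rates polynomial in $d$ from worst-case smoothness constants, but for non-convex problems they guarantee only stationarity. We know of no earlier safe exploration guarantee under average regularity, although average smoothness has been studied in supervised learning (Ashlagi et al., 2021).

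Several of our tools are classical:

- Sobolev functions behave well along almost every curve (Fuglede, 1957), and capacity is dual to extremal length (Ziemer, 1969).
- Lemma 1 adapts a maximal-function estimate of Nguyen (2006).
- Resistance controls commute times of random walks on graphs (Chandra et al., 1989).
- Our walk uses data augmentation (Tanner & Wong, 1987).

**Our contributions.** We work on the unit cube, with random seeds and a known bound on the mean squared gradient. We give a safe algorithm whose cost is polynomial in an effective resistance, with no convexity assumption and no explicit dependence on the dimension or the Lipschitz constant (Theorem 1).

For bounded instances with slack, we prove a lower bound in terms of the same resistance (Theorem 2). It applies even to algorithms designed for the instance at hand. The two theorems determine, up to a polynomial, the cost of safely reaching a target in a way that is robust to deleting a small volume. We also determine what is reachable in unlimited time, and which moments of the gradient suffice.

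The polynomial has high degree and the constants are large. The results describe what is possible, and we do not propose SafeWalk as a practical method.

## 2. Problem Statement

Let $D=[0,1]^d$, let $\mu$ be volume, and let $f:D\to\mathbb R$ be unknown. In round $t$ the learner selects $x_t\in D$ and observes $f(x_t)$ plus independent $N(0,\sigma^2)$ noise, where $\sigma>0$ is known. A decision $x$ is *safe* if $f(x)\ge h$.

In any round the learner may ask for $x_t$ to be a fresh *seed*, drawn uniformly from an unknown set $S_0$ of safe decisions. This differs from the setting of Sui et al. (2015), where $D$ is finite and the seed set is given.

**Regularity assumptions.** Fix $m\in(0,1]$. An *instance* is a Lipschitz function $f$ together with a Borel set $S_0$ such that $f\ge h$ on $S_0$ and $\mu(S_0)\ge m$. The Lipschitz constant appears in no algorithm or bound below. The only quantitative assumption on $f$ is

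$$\mathcal E(f):=\int_D|\nabla f|^2\,d\mu\le B^2. \tag{1}$$

An algorithm is *$\delta$-safe* if, on every instance satisfying (1), the probability that it ever selects an unsafe decision is at most $\delta$. Every $L$-Lipschitz function satisfies (1) with $B=L$.

**Optimization goal.** Let $\Omega_\epsilon=\{f>h+\epsilon\}$. For a Borel set $A\subseteq D$ and a locally Lipschitz $u:\Omega_\epsilon\to[0,1]$, define

$$\Phi(u)=\int_{\Omega_\epsilon}|\nabla u|^2d\mu+\int_{S_0\cap\Omega_\epsilon}u^2\,d\mu+\int_{A\cap\Omega_\epsilon}(1-u)^2d\mu,\qquad \operatorname{Res}_\epsilon(A)=\frac1{\inf_u\Phi(u)}. \tag{2}$$

This is the effective resistance of the conductor $\Omega_\epsilon$ between two terminals, attached to $S_0$ and to $A$ with unit conductance per unit volume. It can only decrease when $A$ grows or $\epsilon$ shrinks. Our benchmark is

$$f^*_{\epsilon,R}=\sup\{v:\operatorname{Res}_\epsilon(\{f\ge v\})\le R\},\qquad \sup\varnothing=-\infty.$$

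Taking $u=0$ shows that $\operatorname{Res}_\epsilon(A)\ge1/\mu(A)$. The benchmark therefore ignores peaks of volume below $1/R$. A small target or a narrow passage can have resistance exponential in $d$.

**Failure of naive approaches.** For $d\ge2$, points have zero capacity: one can dig an arbitrarily narrow pit of any given depth at arbitrarily small cost in energy. If (1) is strict, finitely many evaluations therefore cannot certify any new decision away from the seeds.

A random walk with small independent steps does not obviously help. It needs order $s^{-2}$ steps of size $s$ to move a constant distance. Chebyshev's inequality bounds the chance of a large drop by order $s^2$ per step, so the resulting risk bound does not improve as $s\to0$.

## 3. The SafeWalk Algorithm

SafeWalk performs a random walk and traverses each move in many short steps along a straight line, turning back when the value gets low. The walk may use shorter moves wherever it finds evidence that $f$ varies rapidly. This lets it enter narrow passages without slowing down elsewhere.

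We extend $f$ to $\mathbb R^d$ by reflection in the faces of $D$. Evaluating a point of $\mathbb R^d$ means evaluating its mirror image in $D$. The parameters $\eta,r,K,N,M,n_0$ are set in Section 4.

**Moving along segments.** An *estimate* is the average of $n_0$ fresh evaluations of one point. The *grid* of a segment $[x,x']$ consists of the points $x+\frac iK(x'-x)$ for $0\le i\le K$.

- Walk$(x,x')$ estimates the grid points in order. It stops and fails at the first estimate below $h+\epsilon/4$. Otherwise it succeeds.
- Probe$(x,a,b)$ estimates the grid points of $[x,a]$ and then those of $[a,b]$. It stops and succeeds as soon as an estimate differs from the first one by more than $\eta/4$. Otherwise it fails.

**Sampling criterion.** Let $J=2^{23}$ and $r_j=r2^{-j/J}$. For a center $z\in\mathbb R^d$ and an integer level $k\ge0$, draw a *mark* $j$ uniformly from $\{k,\dots,k+J-1\}$, and then draw a point from $N(z,r_j^2I)$. Let $\nu_{z,k}$ be the law of this marked point.

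A *state* is a triple $\omega=(x,a,b)$ of marked points. The point $x$ is the position of the walk, and $a,b$ are used to detect variation. Put $Q_{z,k}=\nu_{z,k}^{\otimes3}$.

Given a state with marks $j_1,j_2,j_3$, we *resample* $(z,k)$ by two independent draws:

- The level $k\ge0$ has probability proportional to $r_k^{-2}$, among the levels with $k\le j_i<k+J$ for all $i$.
- The center $z$ is Gaussian with covariance $(\sum_ir_{j_i}^{-2})^{-1}I$. Its mean is the average of $x,a,b$ with weights proportional to $r_{j_i}^{-2}$.

> **Algorithm 1** SafeWalk
>
> Perform $M$ independent runs of steps 1 and 2.
>
> 1. Draw a seed and give its coordinates independent random signs, obtaining $z$. Draw $\omega=(x,a,b)\sim Q_{z,0}$. If Walk$(z,x)$ fails, end the run.
> 2. Repeat $N$ times: resample $(z,k)$ given $\omega$, and toss a fair coin.
>    - *Heads (side trip).* Call Walk$(x,z)$ and keep $\omega$.
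>    - *Tails (move).* Draw $\omega'=(x',a',b')\sim Q_{z,k}$ and call Walk$(x,x')$. If it succeeds and the mark of $x'$ is at least $J$, also call Probe$(x',a',b')$. If every call succeeded, replace $\omega$ by $\omega'$.
>
> Return the point $\hat x$ with the highest estimate.

**Discussion.** The algorithm maintains no safe set and no model of $f$, and uses $O(d)$ arithmetic operations per evaluation. Any individual step might be unsafe for some function consistent with the data. Safety comes from the randomness of the steps, which are spread too widely for a function of bounded energy to intercept them with substantial probability.

## 4. Theoretical Results

The analysis rests on an estimate that counts large variations of $f$ at all scales at once.

**Lemma 1.** *Let $X$ be uniform on $[0,2)^d$, and let $\xi\sim N(0,I)$ be independent of $X$. For $p>1$ and $\lambda,\tau>0$,*

$$\sum_{k\ge0}r_k^{-p}\Pr\Big[\max_{0\le t\le\lambda r_k}|f(X+t\xi)-f(X)|\ge\tau\Big]\le C_p\frac{\lambda^p}{\tau^p}\int_D|\nabla f|^pd\mu,$$

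*where $C_p$ depends only on $p$.*

Given $R\ge2$, $0<\epsilon\le B$ and $\delta\in(0,1)$, let $\beta=B/\epsilon$ and set

$$\eta=\frac{c_1\epsilon}{\beta\sqrt R},\qquad r=\frac{c_2\eta}{B\sqrt R},\qquad N=\Big\lceil\frac{C_3R}{r^2}\log^2\frac Rr\Big\rceil,\qquad M=\Big\lceil200R\log\frac4\delta\Big\rceil,$$

$$K=\Big\lceil\frac{C_4MNr^2\beta^2}{m\delta}\Big\rceil,\qquad n_0=\Big\lceil\frac{800\sigma^2}{\eta^2}\log\frac{64MNK}\delta\Big\rceil.$$

Here $c_1,c_2$ are sufficiently small absolute constants, and $C_3,C_4$ are sufficiently large ones.

**Theorem 1.** *In every dimension, SafeWalk makes at most*

$$\tilde O\left(\frac{(\beta R)^6}{m\delta}\Big(1+\frac{\sigma^2\beta^2R}{\epsilon^2}\Big)\right)$$

*evaluations, where $\tilde O$ hides an absolute constant and powers of $\log(\beta R/(m\delta))$. On any instance, it selects an unsafe decision with probability at most $\frac\delta4+\frac\delta2\,\mathcal E(f)/B^2$. If (1) holds, then:*

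- *For each Borel set $A$ with $\operatorname{Res}_\epsilon(A)\le R$, with probability at least $1-\delta$ all decisions are safe and one of them lies in $A$.*
- *With probability at least $1-\delta$, all decisions are safe and $f(\hat x)\ge f^*_{\epsilon,R}-\epsilon$.*

The risk bound is linear in the true energy, so it degrades gradually when $B$ is underestimated. It also gives risk at most $\delta$ under any prior on instances with mean energy at most $B^2$.

The proof uses the reversibility of the walk, which keeps its law below a fixed multiple of its stationary measure. Lemma 1 then bounds both the risk and the total stationary mass. The main step is to show that the walk has, up to logarithms, no more resistance than the conductor in (2). To do so, we follow a curve from the seeds to the target and consider the plane whose coordinates are position along the curve and scale. In this plane we find a route on which $f$ varies little enough to permit moves, and varies enough for probes to succeed wherever they are needed.

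**No safe algorithm avoids the resistance.** We say that an instance *has slack* if $\mathcal E(f)\le B^2/4$, $\mu(S_0)\ge2m$ and $f\le h+1$. The last condition normalizes the rewards.

**Theorem 2.** *Consider an instance with slack, and let $\epsilon\ge0$ satisfy $S_0\subseteq\Omega_\epsilon$. Suppose that $0<R<\operatorname{Res}_\epsilon(A)$. There is a set $E\subseteq A$ with $\mu(E)\le9/R$ such that, for every $\delta$-safe algorithm and every $T\ge1$,*

$$\Pr[x_t\in A\setminus E\text{ for some }t\le T]\le\delta+\frac{\epsilon\sqrt T}{2\sigma}+\frac TR\Big(\frac{288}{B^2}+\frac9m\Big).$$

The algorithm in Theorem 2 may be designed with full knowledge of the instance, provided that it is also safe on the other instances satisfying (1). An algorithm that trusts more, such as a Lipschitz constant, is not subject to the bound.

**Corollary 1.** *Consider an instance with slack and $S_0\subseteq\Omega_{\epsilon_0}$, where $\epsilon_0>0$. Let $q>0$. Suppose that, for every Borel set $E$ with $\mu(E)\le q$, some $\frac18$-safe algorithm reaches $A\setminus E$ within $T$ rounds with probability at least $\frac12$. Then $\operatorname{Res}_\epsilon(A)\le R$ for*

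$$\epsilon=\min\Big\{\epsilon_0,B,\frac\sigma{4\sqrt T}\Big\},\qquad R=\max\Big\{\frac9q,\ 5T\Big(\frac{288}{B^2}+\frac9m\Big)\Big\}.$$

*With these parameters, SafeWalk safely reaches $A$ with probability at least $1-\delta$. For fixed $B,\sigma,\epsilon_0$, its cost is polynomial in $T,1/q,1/m,1/\delta$, uniformly in $d$.*

**Unlimited time.** Let $\mathcal C$ be the union of the connected components of $\{f>h\}$ that meet $S_0$ in positive volume.

**Corollary 2.** *Run SafeWalk in phases $i=1,2,\dots$, with $(\epsilon,R,\delta)$ replaced by $(2^{-i}B,2^i,2^{-i}\delta)$, and let $\hat x_i$ be the outputs. Under (1), with probability at least $1-\delta$,*

$$\text{all decisions are safe, and}\quad\liminf_if(\hat x_i)\ge\sup_{\mathcal C}f. \tag{3}$$

*On an instance with slack and $S_0\subseteq\Omega_0$, every $\delta$-safe algorithm stays in $\mathcal C$ forever with probability at least $1-\delta$.*

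If $S_0\subseteq\Omega_0$ is open, then $\mathcal C$ contains the $\epsilon$-reachable set of Sui et al. (2015) in the Euclidean metric, for every $\epsilon>0$. Indeed, each of their reachability steps follows a segment on which $f\ge h+\epsilon$. Thus (3) attains their benchmark in the limit, without either of their regularity constants.

**Sharpness.** The *ramp* is the instance $f(x)=h+(1+x^{(1)})/2$ with $S_0=\{x^{(1)}\le1/3\}$ and $m=1/3$, where $x^{(1)}$ is the first coordinate. All its decisions are safe. Let $A_0=\{x^{(1)}\ge2/3\}$.

**Theorem 3.**

1. *For every $p>1$, $B>0$ and $\delta\in(0,1)$, some algorithm achieves (3) with probability at least $1-\delta$ on every instance with $\int|\nabla f|^pd\mu\le B^p$.*
2. *Suppose that an algorithm has risk at most $\delta$ on all instances with $\int|\nabla f|\,d\mu\le3$. On the ramp, the probability that it ever reaches $A_0$ is at most $\delta$.*
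3. *Let $d\ge2$ and $B=8$. If a $\delta$-safe algorithm reaches $A_0$ on the ramp within $T$ rounds with probability at least $\frac12$, then $T\ge1/(2304\,\delta)$.*

By part 3, the dependence on $\delta$ in Theorem 1 is optimal up to logarithms.

## 5. Examples

**Winding corridors.** Suppose that $\Omega_\epsilon$ contains axis-parallel boxes $D_1,\dots,D_n$. Suppose also that $S_0\cap D_1$, $D_n\cap A$ and every $D_i\cap D_{i+1}$ have volume at least $q$. Then

$$\operatorname{Res}_\epsilon(A)\le4(n+1)^2/q. \tag{4}$$

To prove this, let $\bar u_i$ be the mean of $u$ on $D_i$. The Poincaré inequality for a box with sides at most one gives

$$\int_{D_i}(u-\bar u_i)^2d\mu\le\int_{D_i}|\nabla u|^2d\mu\le\Phi(u).$$

By the triangle inequality in $L^2$ on the overlaps, consecutive terms of $0,\bar u_1,\dots,\bar u_n,1$ differ by at most $2\sqrt{\Phi(u)/q}$. Summing gives (4). Hence SafeWalk traverses any such corridor, including a U-shaped one, at a cost polynomial in $n/q$ in every dimension.

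**A narrow crevice.** For $d\ge3$ and $s<1/12$, subtract $(2-\operatorname{dist}(x,\Sigma)/s)_+$ from the ramp, where $\Sigma=\{x^{(1)}=x^{(2)}=x^{(3)}=1/2\}$. This creates unsafe decisions and makes the Lipschitz constant of order $1/s$. The subtracted function has energy $O(s)$, and the box $\{x^{(2)}\le1/3\}$ gives $\operatorname{Res}_{1/4}(A_0)\le144$. The cost of safely reaching $A_0$ is therefore bounded uniformly in $s$ and $d$.

## 6. Conclusions

With random seeds on the unit cube, safe optimization is possible under a bound on the mean squared gradient, even when no new decision can be certified. For instances with slack, effective resistance describes the cost up to a polynomial and an exceptional set of small volume. The exponents of $R$ in the upper and lower bounds remain far apart. Closing that gap is open, and is probably necessary for a practical method.

## A. Proofs

**Note.** The letters $C,c$ denote positive absolute constants. They may depend on $J$, but not on $c_1,c_2,C_3,C_4$. We take $c_1,c_2\le1/100$, so that $\eta\le\epsilon/100$ and $r\le\min\{\eta/B,1/2\}$. Write $\Omega=\Omega_\epsilon$.

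Until Theorem 1 is proved, we extend $f,S_0,A,\Omega$ by reflection and let $\mu$ be the uniform probability measure on the torus $\mathbb R^d/(2\mathbb Z)^d$. Configurations of points that differ by a common translation in $(2\mathbb Z)^d$ are identified. Volumes and energies are unchanged. The inequality $\Phi(u)\ge1/\operatorname{Res}_\epsilon(A)$ still holds, by averaging over the $2^d$ copies of $D$.

**Proof of Lemma 1.** Define

$$G(x,\xi)=\sup_{t>0}\frac1t\int_0^t|\xi\cdot\nabla f(x+s\xi)|\,ds.$$

Wiener's (1939) dominated ergodic theorem states that, for a measure-preserving flow and $p>1$, the supremum of the time averages of $|g|$ has $L^p$ norm at most $C_p\|g\|_p$. Apply it to the flow $x\mapsto x+s\xi$ on the torus and average over $\xi$. Since $\xi\cdot v\sim N(0,|v|^2)$, this gives $\mathbb EG^p\le C_p\int|\nabla f|^pd\mu$.

By the theorems of Rademacher and Fubini, almost surely $|f(X+t\xi)-f(X)|\le tG$ for all $t>0$. The $k$-th event therefore implies $r_k^{-1}\le\lambda G/\tau$. The sum of $r_k^{-p}$ over such $k$ is geometric, and is at most $C_p(\lambda G/\tau)^p$. Take expectations. □

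Let $\operatorname{osc}[x,x']$ be the maximum minus the minimum of $f$ on the grid of $[x,x']$. Call the segment *steep* if $f$ differs by more than $\epsilon/8$ at two consecutive grid points.

**Lemma 2.** *Draw $z\sim\mu$, and then draw $x,x'$ independently from $\nu_{z,k}$. For each of the segments $[x,x']$, $[z,x]$ and $[x,z]$, and for $\tau>0$ and $p>1$,*

$$\sum_kr_k^{-2}\Pr[\operatorname{osc}>\tau]\le\frac{C\mathcal E(f)}{\tau^2},\qquad\sum_kr_k^{-p}\Pr[\text{steep}]\le\frac{C_p}{K^{p-1}\epsilon^p}\int|\nabla f|^pd\mu.$$

*Proof.* Given the marks, each segment has the form $[X,X+s\xi]$ with $s\le2r_k$, where $X$ and $\xi$ are as in Lemma 1. The starting point is uniform and independent of the increment because $z$ is uniform. Each of the $K$ pieces of the segment has the same form with $s\le2r_k/K$.

For the first bound, apply Lemma 1 with $\lambda=2$ and threshold $\tau/2$. For the second, apply it to each piece with $\lambda=2/K$ and threshold $\epsilon/8$, and sum. □

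**Note.** The algorithm computes at most $8MNK$ estimates. By the Gaussian tail bound, all their errors are at most $\eta/20$ with probability at least $1-\delta/4$. Resampling any larger errors couples the algorithm to an *ideal* version, whose errors are i.i.d. and conditioned to have magnitude at most $\eta/20$. The two versions agree with probability at least $1-\delta/4$. Lemmas 3 to 6 concern the ideal version, and hold for every $K\ge1$.

Let $\chi(x,x')$ be the probability that Walk$(x,x')$ succeeds. It is a product over the grid points, and so is symmetric. Let $\alpha(\omega)=1$ if the mark of $x$ is below $J$. Otherwise let $\alpha(\omega)$ be the probability that Probe$(x,a,b)$ succeeds. The error bound gives three facts:

- (F1) If $f\ge h+\epsilon/3$ on the grid of $[x,x']$, then $\chi(x,x')=1$.
- (F2) If $\operatorname{osc}[a,b]>\eta$, then $\alpha(\omega)=1$. Indeed, some grid value differs from $f(x)$ by more than $\eta/2$.
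- (F3) If Probe$(x,a,b)$ succeeds, then $\operatorname{osc}[x,a]+\operatorname{osc}[a,b]>3\eta/20$.

Define

$$\Lambda(dz,k,d\omega)=r_k^{-2}\mu(dz)Q_{z,k}(d\omega),\qquad w(\omega,\omega')=\alpha(\omega)\alpha(\omega')\chi(x,x').$$

Let $\pi$ be $\alpha$ times the $\omega$-marginal of $\Lambda$, and let $V$ be the total mass of $\pi$. Let $P$ be the transition kernel of a move, including rejection.

**Lemma 3.** *The measure $\pi$ is finite, and $P$ is reversible with respect to it. Under (1), $V\le Cr^{-2}$.*

*Proof.* The resampling rule is exactly the conditional law of $(z,k)$ given $\omega$ under $\Lambda$. The flux of accepted moves under $\pi$ is therefore

$$\sum_kr_k^{-2}\int\mu(dz)\,Q_{z,k}(d\omega)\,Q_{z,k}(d\omega')\,w(\omega,\omega'), \tag{5}$$

which is symmetric.

The levels $k<J$ contribute at most $4Jr^{-2}$ to $V$. At all other levels a probe is required, so by (F3) and Lemma 2 they contribute at most $C\mathcal E(f)/\eta^2$. Finally, $B/\eta\le1/r$. □

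**Lemma 4.** *The probability of selecting an unsafe decision is at most $CMNr^2\mathcal E(f)/(mK\epsilon^2)$.*

*Proof.* A point that passes the test in Walk has value at least $h+\epsilon/5$. Every Walk starts at such a point or at a seed, and every Probe starts at such a point. A Probe continues only from points whose value is within $\eta$ of its starting value. Thus both routines start safely, and advance only from points of value at least $h+\epsilon/8$. An unsafe decision therefore requires a steep segment.

Since $\alpha=1$ almost surely under $Q_{z,0}$, the sub-probability law of the initial state is at most $(r^2/m)\pi$. By invariance, the same holds at every step. As $\alpha\le1$, the joint law of $(z,k,\omega,\omega')$ at any step is at most

$$(r^2/m)\,\Lambda(dz,k,d\omega)\,Q_{z,k}(d\omega').$$

By Lemma 2, the probability that one of $[x,z]$, $[x,x']$, $[x',a']$, $[a',b']$ is steep is at most $Cr^2\mathcal E(f)/(mK\epsilon^2)$. The same bound holds for the initial segment of a run. Sum over all steps and runs. □

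For a Borel function $U$ from states to $[0,1]$, put $\bar U(z)=\mathbb E_{Q_{z,0}}U$ and

$$e_k(z)=\mathbb E_{Q_{z,k}^{\otimes2}}\big[w(\omega,\omega')(U(\omega)-U(\omega'))^2\big],\qquad\mathcal D(U)=\sum_kr_k^{-2}\int e_k\,d\mu.$$

The next lemma compares the walk with the conductor.

**Lemma 5.** *Assume (1) and $\operatorname{Res}_\epsilon(A)\le R$. Suppose that each of the sets*

$$\{z\in S_0\cap\Omega:\bar U(z)>1/16\},\qquad\{z\in A\cap\Omega:\bar U(z)<15/16\} \tag{6}$$

*has measure at most $1/(10R)$. Then $\mathcal D(U)\ge c/(R\log^2(R/r))$.*

*Proof.* Every scale used by $\nu_{z,k}$ exceeds $r_k/2$, and consecutive levels share all but one mark. Hence, in any dimension,

$$d_{TV}(\nu_{z,k},\nu_{z',k})\le|z-z'|/r_k,\qquad d_{TV}(\nu_{z,k},\nu_{z,k+1})=1/J. \tag{7}$$

*Step 1: a curve along which little happens.* Let $\theta=1/64$. For $z\in\Omega$, define

$$F^1_k(z)=\nu_{z,k}\{f\le h+3\epsilon/4\},\qquad F^2_k(z)=\nu_{z,k}^{\otimes2}\{\operatorname{osc}[x,x']>\eta\},\qquad F^3_k(z)=e_k(z).$$

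These functions are continuous by (7). Since $f$ is Lipschitz, there is a level $k^*\ge1$ with $F^2_{k^*}\le\theta$ everywhere. Put

$$\rho_i^2=\sum_{k\le k^*}r_k^{-2}F^i_k\qquad(i=1,2,3).$$

By Lemma 2 and the definition of $\mathcal D$, we have $\int_\Omega\rho_i^2d\mu\le I_i$, where

$$I_1=C_0B^2/\epsilon^2,\qquad I_2=C_0B^2/\eta^2,$$

$C_0$ is absolute, and $I_3$ is any number larger than $\mathcal D(U)$. Let

$$\rho^2=\frac1{10R}\Big(1+\sum_{i=1}^3\frac{\rho_i^2}{I_i}\Big).$$

Then $\int_\Omega\rho^2d\mu\le4/(10R)$, and $\mu(\Omega\cap\{\rho>2\})\le1/(10R)$. Obtain $S'$ and $A'$ from $S_0\cap\Omega$ and $A\cap\Omega$ by deleting the respective sets in (6), together with $\{\rho>2\}$.

There is a rectifiable curve in $\Omega$ from $S'$ to $A'$ whose $\rho$-length is less than one. Otherwise, let $u$ be the $\rho$-distance from $S'$ within $\Omega$, truncated at one. This function is locally Lipschitz, has $|\nabla u|\le\rho$ almost everywhere, vanishes on $S'$, and equals one on $A'$. It would satisfy $\Phi(u)\le8/(10R)$, contradicting $\operatorname{Res}_\epsilon(A)\le R$.

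Lift the curve to $\mathbb R^d$, parametrize it by length, and insert an initial pause of duration $r$. We obtain a 1-Lipschitz map $\gamma:[0,\ell]\to\Omega$ with $\ell\ge r$ and $\int_0^\ell\rho(\gamma(s))\,ds\le2$. Consequently,

$$\ell\le7\sqrt R,\qquad\int_0^\ell\rho_i(\gamma(s))\,ds\le7\sqrt{RI_i}. \tag{8}$$

At both endpoints $\rho\le2$. There, for $i\in\{1,2\}$ and all $k\le k^*$,

$$F^i_k\le40r^2RI_2=40C_0c_2^2\le\theta/2, \tag{9}$$

provided that $c_2$ is small enough.

*Step 2: a route through position and scale.* Consider the lattice of pairs $(s,k)$, where $0\le k\le k^*$ and $s$ ranges over an equally spaced grid of $[0,\ell]$. The grid includes both endpoints and has spacing at most $r_{k^*}/J$. Associate the law $\nu_{\gamma(s),k}$ with $(s,k)$.

Neighbors include diagonal neighbors. By (7), neighboring laws are within $2/J$ in total variation, so their values of $F^2$ differ by at most $4/J$.

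Call $(s,k)$ *rough* if $F^2_k(\gamma(s))>\theta$. Let $Z$ be the set of non-rough points that have $k=0$ or have a rough neighbor. The Hex theorem (Gale, 1979) implies that either $Z$ contains a path from the first column to the last, or its complement contains a path from row $0$ to row $k^*$.

A path of the second kind would start at a rough point and end at a non-rough point. Its first non-rough point would belong to $Z$, which is impossible. So a path of the first kind exists. By (9), points in the first and last columns have no rough neighbors. The path therefore runs from $(0,0)$ to $(\ell,0)$.

For each $k$, partition $[0,\ell]$ into equal intervals of length between $r_k/(2J)$ and $r_k/J$. A *cell* is such an interval together with its level. List the cells visited by the path and erase loops. This gives distinct cells $1,\dots,H$, of which the first contains $(0,0)$ and the last contains $(\ell,0)$.

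Laws within one cell are within $1/J$ in total variation, and laws in consecutive cells are within $4/J$. Choose a point $(s_i,k_i)\in Z$ in cell $i$, and write $\nu_i$ and $Q_i$ for its laws. Then $F^2\le\theta$ at $(s_i,k_i)$. If $k_i>0$, then $F^2\ge\theta-6/J\ge\theta/2$ throughout cell $i$.

We will use the following count for each family $F^j$. If $F^j\ge\tau^2>0$ throughout each of $n$ distinct cells, then

$$n\le\int_0^\ell\sum_{k\le k^*:\,F^j_k(\gamma(s))\ge\tau^2}\frac{2J}{r_k}\,ds\le\frac C\tau\int_0^\ell\rho_j(\gamma(s))\,ds\le\frac{C\sqrt{RI_j}}\tau. \tag{10}$$

The middle inequality holds because the sum is at most a constant times its largest term, and each term has $1/r_k\le\rho_j(\gamma(s))/\tau$. Counting level zero separately and applying (10) to $F^2$ gives

$$H\le2J\ell/r+C\sqrt{RI_2}\le C\sqrt R/r. \tag{11}$$

*Step 3: the route stays high.* Let $v_i$ be a median of $f$ under $\nu_i$. If $|f(x)-v_i|>\eta$, then an independent $x'\sim\nu_i$ satisfies $|f(x)-f(x')|>\eta$ with probability at least $1/2$. Therefore

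$$\nu_i\{|f-v_i|>\eta\}\le2\theta.$$

Since $4\theta+4/J<1$, the events $|f-v_i|\le\eta$ and $|f-v_{i+1}|\le\eta$ intersect. Hence $|v_i-v_{i+1}|\le2\eta$.

If $v_i\le h+3\epsilon/4$, then $F^1\ge1/4$ throughout cell $i$. By (10), this happens in at most $C\beta\sqrt R$ cells. By (9), it does not happen in the first cell. Thus, for every $i$,

$$v_i\ge h+3\epsilon/4-2\eta\,C\beta\sqrt R=h+3\epsilon/4-2Cc_1\epsilon\ge h+\epsilon/2,$$

provided that $c_1$ is small enough.

Under $\nu_i^{\otimes2}$, with probability at least $1-3\theta$, both $f(x)\ge v_i-\eta$ and $\operatorname{osc}[x,x']\le\eta$. In that case (F1) applies. It follows that, for $i<H$,

$$(\nu_i\otimes\nu_{i+1})\{\chi(x,x')=1\}\ge1-3\theta-4/J\ge7/8. \tag{12}$$

*Step 4: $U$ must change along the route.* Let $Y_i$ be the set of all states if $k_i=0$, and the set $\{\operatorname{osc}[a,b]>\eta\}$ otherwise. Then $Q_i(Y_i)\ge\theta/2$. By (F2) and the definition of $\alpha$, we have $\alpha=1$ almost surely under $Q_i(\cdot\mid Y_i)$. Conditioning on $Y_i$ does not change the law of the position $x$.

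Fix $t\in(1/4,3/4)$ and let $\varphi_i=Q_i(U\le t\mid Y_i)$. The curve starts in $S'$ and ends in $A'$. Markov's inequality and (7) therefore give

$$\varphi_1\ge3/4-3/J>1/2,\qquad\varphi_H\le1/4+3/J<1/2.$$

Let $i=i(t)$ be the first index with $\varphi_i\ge1/2>\varphi_{i+1}$. Draw $\omega\sim Q_i(\cdot\mid Y_i)$ and $\omega'\sim Q_{i+1}(\cdot\mid Y_{i+1})$ independently. By (12), the event

$$\mathcal A_t=\{w(\omega,\omega')=1,\ U(\omega)\le t<U(\omega')\}$$

has probability at least $1/4-1/8$. Without the conditioning, it has probability at least $(\theta/2)^2/8=2^{-17}$. Hence, for every $(s,k)$ in cell $i$,

$$Q_{\gamma(s),k}^{\otimes2}(\mathcal A_t)\ge2^{-17}-24/J\ge2^{-18}.$$

Let $\lambda_i$ be the Lebesgue measure of $\{t:i(t)=i\}$, so that $\sum_i\lambda_i=1/2$. Integrating over $t$ and using the Cauchy–Schwarz inequality shows that, throughout cell $i$,

$$\sqrt{F^3}\ge\mathbb E\big[\mathbf 1\{w=1\}\,|U(\omega)-U(\omega')|\big]\ge2^{-18}\lambda_i.$$

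By (10), the $n$-th largest of the $\lambda_i$ is at most $C\sqrt{RI_3}/n$. Summing over $n$ gives

$$1/2\le C(1+\log H)\sqrt{RI_3}.$$

Apply (11) and let $I_3$ decrease to $\mathcal D(U)$. □

**Lemma 6.** *Assume (1) and $\operatorname{Res}_\epsilon(A)\le R$. Each run estimates a point of $A$ with probability at least $1/(200R)$.*

*Proof.* Call a side trip a *hit* if $z\in A$ and the Walk succeeds. Let $\kappa(\omega)$ be the probability that a side trip from $\omega$ is a hit. The operator

$$P'=\tfrac12(1-\kappa)I+\tfrac12P$$

is self-adjoint on $L^2(\pi)$, with spectrum in $[-1/2,1]$. The function $W=(P')^N\mathbf 1$ is the probability of no hit in $N$ steps.

We have $t^{2N}(1-t)\le1/N$ on $[-1/2,1]$. The spectral theorem and (5) therefore give

$$\frac12\int\kappa W^2d\pi+\frac14\mathcal D(W)=\langle W,(I-P')W\rangle_\pi\le\frac VN\le\frac C{C_3R\log^2(R/r)}. \tag{13}$$

Put $U=1-W$. When $C_3$ is large enough, (13) violates the conclusion of Lemma 5. So one of the sets in (6) has measure greater than $1/(10R)$.

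We show that it is not the second set. By (F1) and the level-zero term of Lemma 2,

$$\Delta:=\int_\Omega\mathbb E_{x\sim\nu_{z,0}}[1-\chi(z,x)]\,d\mu(z)\le\frac{Cr^2B^2}{\epsilon^2}\le\frac{10^{-4}}R$$

for small enough $c_2$. Keeping only level zero in $\int\kappa W^2d\pi$ gives, for large enough $C_3$,

$$\int_{A\cap\Omega}\mathbb E_{Q_{z,0}}W^2\,d\mu(z)\le r^2\int\kappa W^2d\pi+\Delta\le\frac{2\cdot10^{-4}}R.$$

The integrand exceeds $1/256$ on the second set in (6), so that set has measure below $1/(10R)$.

The first set in (6) therefore has measure greater than $1/(10R)$. The probability that a run contains a hit is

$$\frac1{\mu(S_0)}\int_{S_0}\mathbb E_{Q_{z,0}}[\chi(z,x)U(\omega)]\,d\mu(z)\ge\frac1{160R}-\Delta\ge\frac1{200R}.\qquad\square$$

**Proof of Theorem 1.** We have $r=c_1c_2/(\beta^2R)$. Thus $N=\tilde O(\beta^4R^3)$, $M=\tilde O(R)$ and $K=\tilde O(\beta^2R^2/(m\delta))$. There are at most $8MNKn_0$ evaluations, which gives the stated cost.

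For large enough $C_4$, Lemma 4 bounds the risk of the ideal version by $\frac\delta2\mathcal E(f)/B^2$. The coupling fails with probability at most $\delta/4$. By Lemma 6, all $M$ runs miss $A$ with probability at most $\delta/4$. This proves the risk bound and the first item.

For the second item, only safety is needed if $f^*_{\epsilon,R}=-\infty$. Otherwise take $A=\{f\ge f^*_{\epsilon,R}-\epsilon/2\}$, which has resistance at most $R$. On the same event, all estimates are accurate to $\eta/20$ and one of them is taken in $A$. Hence $f(\hat x)\ge f^*_{\epsilon,R}-\epsilon/2-\eta/10$. □

**Note.** From now on we work on $D$ again.

**Proof of Theorem 2.** Choose $u$ with $\Phi(u)<1/R$, and let $E=A\cap\Omega\cap\{u<2/3\}$. Then $\mu(E)\le9/R$. We may assume that the claimed bound is below one, so that $B^2R\ge288$ and $9/R<m$.

Let $n=\lfloor B^2R/72\rfloor$. Divide $[1/3,2/3]$ into $n$ equal intervals, and call the preimages under $u$ of their interiors *layers*. At least $n/2$ layers have $\int|\nabla u|^2d\mu\le2/(nR)$. The layers are disjoint, so one of these is visited in the first $T$ rounds with probability at most

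$$2T/n\le288T/(B^2R).$$

Fix this layer $\{u_-<u<u_+\}$. Let $\psi$ equal one below $u_-$, equal zero above $u_+$, and be linear in between. For $\tau>0$, define

$$g=h-\tau/2+(f-h-\epsilon-\tau/2)_+\,\psi(u),\qquad\Gamma=\{f\ge h+\epsilon+\tau,\ u\le u_-\},$$

where the product is zero outside $\Omega$.

The product is supported in a compact subset of $\Omega$, so $g$ is Lipschitz. Since $f\le h+1$ and $|\psi'|\le3n$,

$$\sqrt{\mathcal E(g)}\le\sqrt{\mathcal E(f)}+3n\sqrt{2/(nR)}\le B/2+B/2.$$

On $\Gamma$ we have $g=f-\epsilon-\tau\ge h$. Outside both $\Gamma$ and the layer, we have $g<h$.

Put $S'=S_0\cap\Gamma$. Since $S_0\subseteq\Omega$ and $\int_{S_0}u^2d\mu<1/R$, all sufficiently small $\tau$ give $\mu(S_0\setminus S')\le9/R$. Thus $(g,S')$ is an instance satisfying (1).

Let $\mathcal B$ be the event that the algorithm selects a decision outside $\Gamma$ within $T$ rounds, and that the first such decision is also outside the layer. On $(g,S')$ this event has probability at most $\delta$. We pass to $(f,S_0)$ in three steps:

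1. Replacing $g$ by $f-\epsilon-\tau$ does not change the probability, because $\mathcal B$ depends only on observations made in $\Gamma$.
2. Replacing $f-\epsilon-\tau$ by $f$ changes it by at most $(\epsilon+\tau)\sqrt T/(2\sigma)$, by Pinsker's inequality.
3. Replacing $S'$ by $S_0$ changes it by at most $9T/(mR)$, by coupling the seeds.

Finally, $A\setminus E$ is disjoint from $\Gamma$. Reaching it therefore implies either $\mathcal B$ or a visit to the layer. Add the bounds and let $\tau\to0$. □

**Proof of Corollary 1.** Suppose that $\operatorname{Res}_\epsilon(A)>R$. Theorem 2 gives a set $E$ of volume at most $q$ such that every $\frac18$-safe algorithm reaches $A\setminus E$ within $T$ rounds with probability at most $\frac18+\frac18+\frac15<\frac12$. This contradicts the hypothesis. The rest is Theorem 1. □

**Proof of Corollary 2.** Let $v<\sup_{\mathcal C}f$. Some component of $\{f>h\}$ meets both $S_0$ and $\{f>v\}$ in positive volume. It is connected and relatively open, so it contains a finite chain of closed boxes as in Section 5, with target $\{f\ge v\}$.

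By compactness, the chain lies in $\Omega_\epsilon$ for some $\epsilon>0$. By (4), the benchmark of every sufficiently late phase is at least $v$. Theorem 1 and a union bound over the phases give (3).

For the converse, repeat the proof of Theorem 2 with $\epsilon=0$ and $A=D\setminus\mathcal C$. Let $u$ be zero on $\mathcal C$ and one on the other components of $\Omega_0$. There are countably many components, so $\Phi(u)=0$. Moreover, $E=\varnothing$. Let $R\to\infty$, and then $T\to\infty$. □

**Proof of Theorem 3.**

*Part 1.* In phase $i$, run SafeWalk with $(B,\epsilon,R,\delta)$ replaced by $(2^i,2^{-i},2^i,2^{-i}\delta)$. Choose $K$ as below, and compute $n_0$ from it.

The level increases by less than $J$ per step, so only levels $k\le JN$ occur. On these levels, $r_k^{-2}$ is at most a phase-dependent constant times $r_k^{-p}$. The proof of Lemma 4, using Lemma 2 with exponent $p$, therefore bounds the ideal risk by

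$$C'K^{1-p}\int|\nabla f|^pd\mu,$$

where $C'$ depends on neither $K$ nor $f$. Since $p>1$, we can choose $K$ so that this is at most $2^{-i}\delta/2$ throughout the class.

Every Lipschitz $f$ has $\mathcal E(f)\le4^i$ for all large $i$, and Lemma 6 holds for every $K$. The proof of Corollary 2 now applies.

*Part 2.* Divide $\{1/3<x^{(1)}<2/3\}$ into $n$ equal slabs. On the ramp, one of them is visited in the first $T$ rounds with probability at most $T/n$. Let $g=f-2\psi(x^{(1)})$, where $\psi$ rises linearly from zero to one across that slab and is constant on either side.

Then $\int|\nabla g|\,d\mu\le3$. Also, $g=f$ before the slab and $g<h$ after it. Thus the algorithm jumps over the slab before visiting it with probability at most $\delta$. It reaches $A_0$ within $T$ rounds with probability at most $\delta+T/n$. Let $n\to\infty$, and then $T\to\infty$.

*Part 3.* Write $\tilde x$ for the first two coordinates of $x$. For $c\in\mathbb R^2$ and $0<s\le1/2$, define

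$$g_{c,s}(x)=f(x)-2\min\{1,(2-2\|\tilde x-c\|_\infty/s)_+\}.$$

The subtracted function has energy at most $(4/s)^2\cdot3s^2=48$, so $\mathcal E(g_{c,s})\le64$. If $c^{(1)}-s\ge1/3$, then $(g_{c,s},S_0)$ is an instance satisfying (1).

Let $X_t=\max\{1/3,x_1^{(1)},\dots,x_t^{(1)}\}$, with $X_0=1/3$. Suppose that

$$X_t-X_{t-1}\ge2s\quad\text{and}\quad\|\tilde x_t-c\|_\infty\le s/2. \tag{14}$$

Then $c^{(1)}-s>X_{t-1}$. So $g_{c,s}$ agrees with $f$ on $S_0$ and at all earlier decisions, while $g_{c,s}(x_t)<h$. For fixed $c$ and $s$, the probability on the ramp that (14) holds for some $t\le T$ is therefore at most $\delta$.

Each increment of size at least $2s$ satisfies (14) on a square of centers $c$ of area $s^2$. These squares are disjoint and lie in $[-1/2,3/2]^2$. Integrating over $c$ shows that the expected number of such increments is at most $4\delta/s^2$. There are also at most $T$ increments. Hence

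$$\mathbb E[X_T-1/3]\le\int_0^\infty\min\{T,16\delta/a^2\}\,da=8\sqrt{\delta T}.$$

If $A_0$ is reached with probability at least $1/2$, the left side is at least $1/6$. This gives $T\ge1/(2304\,\delta)$. □
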